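# When Can an Unlabeled Stream Replace Labels in Choosing a Test-Time Adaptation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation (TTA) can help or harm a deployed model, and the method must be chosen without labels. Jhawar and Wang showed that some observation channels cannot support this choice. We ask which ones can, and how much data they need. We study streams made of runs, where the frames of a run share a hidden label and the input distribution may change with every run. Two numbers decide the answer: the Chernoff information $I$ between the evidence that different classes can produce, and the exponential tail rate $\kappa$ of the run lengths. For arbitrary stateful TTA methods, the minimax regret after $n$ frames does not vanish if $I=0$, equals $n^{-\omega/2+o(1)}$ with $0<\omega<1$ if $0<I<\kappa$, and has the labeled-validation order $n^{-1/2}$ if $I>\kappa$. We determine $\omega$ exactly through an extremal function on an explicit complex domain. For a source model with margin $\gamma$ and runs that continue with probability $\rho$, the boundary is the circle $\rho^2+\gamma^2=1$, for any number of classes.

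## 1 Introduction

TTA methods update a model on unlabeled deployment data (Wang et al., 2021). On temporally correlated streams, these updates can do more harm than good (Gong et al., 2022). A deployment therefore needs a rule for choosing among them, with the option of leaving the model alone.

Jhawar and Wang (2026) posed this choice as an information problem. They showed that it is impossible when two worlds give the same evidence but have different best actions. Their experiments found that order-aware evidence helps greatly in some deployment families and not in others. Their positive criterion requires all compatible worlds to share a best action. It does not say which families have that property, and it leaves the finite-sample problem aside. This suggests the following question:

> *Given a deployment family and an observation channel, how quickly can the best action be found from an unlabeled stream?*

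We answer it for streams in which an object or scene stays in view for a random number of frames. Both the class proportions and the class-conditional distributions may change throughout the stream. A constant fraction of the runs are short, so their labels remain uncertain however long the stream is. The issue is whether rare long runs can correct the errors made on short ones.

Our contributions are:

- **A sharp boundary.** The rate $n^{-1/2}$ is attainable when $I>\kappa$. Every selector is polynomially slower when $I<\kappa$.
- **The exact exponent below the boundary.** We prove matching upper and lower bounds for every finite evidence alphabet and any number of classes.
- **A selector for arbitrary stateful actions.** It needs no stationarity of the scenes and no stability of the TTA methods. It also tolerates scenes that violate the assumptions.
- **The role of order.** No fixed window identifies the best action. Under further conditions, the ordered stream does so even when run boundaries are hidden.

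## 2 Problem Setup

**Actions.** Let $f_0$ be a source model with a finite label set $\mathcal Y$, where $|\mathcal Y|\ge2$. A menu has $m\ge2$ actions, one of which is KEEP, the frozen model. An action $a$ with batch size $b$ is any rule whose prediction $\hat Y^a_t$ is a function of $X_1,\dots,X_{t+b-1}$. It may have unlimited memory. Its random seed is regarded as fixed.

**A "world".** A *scene* is a pair $(y,P)$ consisting of a label and an input distribution. A world $\theta$ specifies a sequence of scenes $(y_r,P_r)$, either deterministic or random. Scene $r$ produces a *run* of $\ell_r$ independent frames from $P_r$, all with label $y_r$. The stream $(X_t,Y_t)$ concatenates the runs.

The lengths $\ell_r\ge1$ are i.i.d. and independent of the scenes. Write $w_j=\mathbb P(\ell=j)$ and $S_j=\mathbb P(\ell\ge j)$. We assume that

$$\kappa=\lim_{j\to\infty}-\tfrac1j\log S_j\in(0,\infty).$$

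Geometric runs, with $S_j=\rho^{j-1}$, have $\kappa=\log(1/\rho)$.

**The deployment family.** Each frame has an evidence symbol $V=\phi(X)$, where $\phi$ maps onto $[d]$ and $d\ge2$. An example is the source prediction together with a binned confidence. Let $\Delta$ be the simplex of laws on $[d]$.

For each label $y$, a set $E_y\subset\Delta$ lists the symbol laws that class $y$ may produce under shift. Each $E_y$ is a nonempty finite union of *bodies*, meaning compact convex sets with nonempty interior in $\Delta$. Let $J$ be the total number of bodies, and put $E=\bigcup_yE_y$.

A scene is *admissible* if its symbol law lies in $E_y$. Nothing else is assumed about $P$. The deployment family consists of all worlds with admissible scenes.

**Definition 1 (Separation).** The separation of the family is the least Chernoff information between different classes:

$$I=\inf_{y\ne y'}\ \inf_{p\in E_y,\ p'\in E_{y'}}\ \inf_{s\in\Delta}\ \max\{\mathrm{KL}(s\|p),\mathrm{KL}(s\|p')\}.$$

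It is finite. By Pinsker's inequality and compactness, it is positive exactly when the sets $E_y$ are disjoint.

**What the selector sees.** The selector knows the menu, the sets $E_y$ and the run-length law. It observes $X_1,\dots,X_n$ and the *cuts* between runs, such as track or clip boundaries. It may simulate actions on unlabeled data. Section 3.5 removes the cuts.

**Regret.** We score an action by its error on the stream, $R_n(a)=\frac1n\sum_{t\le n}\mathbf 1\{\hat Y^a_t\ne Y_t\}$. For a selector with output $\hat a$, define

$$\mathrm{Reg}_\theta(\hat a)=\mathbb E_\theta\Big[R_n(\hat a)-\min_aR_n(a)\Big],\qquad \mathfrak R_n=\sup_{\text{menus}}\ \inf_{\hat a}\ \sup_\theta\ \mathrm{Reg}_\theta(\hat a).$$

For frozen predictors and i.i.d. scenes, $R_n(a)$ is within $O(n^{-1/2})$ of the fresh-point risk in root mean square. Our reference rate is

$$\varepsilon_n=\sqrt{b\log(2m)/n}.$$

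For $b=1$, this is the usual rate for choosing among $m$ predictors with $n$ labeled validation points.

## 3 How Fast Can the Oracle Action Be Found?

### 3.1 Overlapping classes and fixed windows both hide the best action

**Theorem 1 (Two obstructions).** In each case below there are two worlds with i.i.d. admissible scenes, and a menu of two frozen predictors, whose expected risks are strictly ranked in opposite orders.

1. If $I=0$, the worlds can have the same law for the entire unlabeled stream and its cuts. Moreover, $\liminf_n\mathfrak R_n>0$.
2. For any family and any $W$, the worlds can have the same law for each block of $W$ consecutive frames and its cuts.

**Simple meaning.** Separation is necessary. Even with separation, the limiting averages of fixed-window statistics do not determine the best action over the whole family. The proof is in Appendix A.3.

### 3.2 The positive side: any separation is enough

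**Theorem 2 (An explicit selector).** Let $I>0$ and $\kappa'>\kappa$. For every menu there is a selector such that, in every world,

$$\mathrm{Reg}_\theta\le C\big(\varepsilon_n^{\min\{1,\,I/\kappa'\}}+\nu\big).$$

Here inadmissible scenes are allowed, and $\nu$ is their expected fraction among the first $n$ scenes. The selector does not know $\nu$. The constant $C$ depends only on the family and $\kappa'$.

**Simple meaning.** The selector shortens a run and lets each action predict on the shortened stream. It then grades those predictions using the removed frames.

A grade based on $l-1$ frames is corrected whenever an $l$-th frame is available. Such a frame is available with probability about $e^{-l\kappa}$, and it changes the grade with probability at most about $e^{-lI}$. After inverse-probability weighting, the correction has second moment at most about $e^{l(\kappa-I)}$. The corrections are therefore summable when $I>\kappa$. The proof is in Appendix A.2.

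### 3.3 The exact boundary and the exact rate

The main theorem shows that no other selector has a better threshold. It also gives the optimal rate below the threshold, where Theorem 2 can be far from optimal.

**The complex domain.** For $s\in\Delta$, let $H(s)$ be the Shannon entropy and put

$$\Lambda(s)=\inf_{p\in E,\ p>0}\Big(-\sum_is_i\log p_i\Big),\qquad F(s)=\frac{H(s)+\Lambda(s)}2 .$$

For $z\in\mathbb C^d$, with $0^0=1$, define

$$N(z)=\max_{s\in\Delta}e^{F(s)}\prod_i|z_i|^{s_i},\qquad \Omega=\Big\{z:\sum_iz_i=1,\ N(z)<e^{\kappa/2}\Big\}.$$

The set $\Omega$ is a bounded open neighborhood of $E$ in a complex hyperplane. For compact $K\subset\Omega$, the *relative extremal function* is

$$u_K(z)=\sup\{v(z):v\text{ is plurisubharmonic on }\Omega,\ v\le1,\ v\le0\text{ on }K\}.$$

Write $u=u_E$. The exponent is the lowest pass between two classes:

$$\omega=\inf\Big\{\max_{z\in\mathcal C}u(z):\ \mathcal C\text{ is a path in }\Omega\text{ from }E_y\text{ to }E_{y'},\ y\ne y'\Big\}.$$

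**Theorem 3 (Minimax regret).** Fix a family with $I>0$, and fix $m\ge2$ and $b\ge1$. Then

$$
\mathfrak R_n=
\begin{cases}
\Theta(n^{-1/2}), & I>\kappa,\\
n^{-1/2+o(1)}, & I=\kappa,\\
n^{-\omega/2+o(1)}, & I<\kappa.
\end{cases}
$$

In the last case $I/\kappa\le\omega<1$, and $\mathfrak R_n\le C_\eta\,\varepsilon_n^{\omega-\eta}$ for every $\eta\in(0,\omega)$, uniformly in $m$ and $b$. All lower bounds hold with i.i.d. scenes and a menu consisting of KEEP and one other frozen predictor.

**Simple meaning.** Take a statistic of one run's symbols whose second moment is bounded over the family. Its mean, viewed as a function of the symbol law, extends holomorphically to $\Omega$. An unbiased substitute for the label would have mean $1$ on one class and $0$ on another.

When $I<\kappa$, the domain connects two classes, so analytic continuation rules this out. The number $\omega$ measures how much variance an approximate substitute must have. The proof is in Appendices A.4–A.6.

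### 3.4 For a source model with a margin, the boundary is a circle

Take $V=f_0(X)$. Assume only that, in each scene, the source predicts the true class more often than any other class by a margin $\gamma\in(0,1)$:

$$E_y=\{p:p_y\ge p_k+\gamma\text{ for all }k\ne y\}.$$

**Corollary 1 (The circle).** Suppose runs are geometric with continuation probability $\rho$. For any number of classes, $\mathfrak R_n=\Theta(n^{-1/2})$ if $\rho^2+\gamma^2>1$. If $\rho^2+\gamma^2<1$, then $\mathfrak R_n=n^{-\omega/2+o(1)}$ with $0<\omega<1$.

In the latter case with two classes, use the coordinate $x=z_1-z_2$. Then $\omega$ is the probability that planar Brownian motion started at $0$ leaves $\Omega$ before hitting $[-1,-\gamma]\cup[\gamma,1]$. It satisfies

$$\omega\ \ge\ \frac{2\operatorname{artanh}\gamma}{\operatorname{arcosh}\big(1+2/(\rho\sqrt{1-\gamma^2})\big)}.\tag{1}$$

**Simple meaning.** Suppose a binary source model is at least 90% accurate in every scene. Then any mean run length above 2.5 frames gives the rate $n^{-1/2}$. At 80% accuracy, the critical length is 5.

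For small margins and fixed $\rho$, bound (1) is linear in $\gamma$, while $I/\kappa$ is quadratic. At $\rho=1/2$ and $\gamma=0.1$, it gives $\omega\ge0.087$, compared with $I/\kappa\approx0.007$. The proof is in Appendix A.7.

**Remark (Translation and prior shift together).** Consider the Gaussian model of Jhawar and Wang, and give each scene its own translation of size at most $\delta_0<\mu$. The margin is then at least $2\Phi((\mu-\delta_0)/\sigma)-1$. Our upper bounds therefore apply to KEEP versus RECENTER while both the translation and the class proportions vary.

### 3.5 The cuts need not be visible

**Theorem 4 (Hidden cuts).** Suppose $I>0$, runs are geometric, scenes are i.i.d. and admissible, $b=1$, and $m$ is fixed. There is a selector that sees no cuts and has worst-case regret at most

$$n^{-\frac{I}{2(I+4\kappa)}+o(1)}.$$

Put $q=\lceil\log(200J)/I\rceil$. If $\kappa\le1/(100q)$, there is such a selector with worst-case regret $O(n^{-1/2})$.

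**Simple meaning.** Order alone is enough for consistent selection. The lower bounds of Theorem 3 still apply. For $I\le1$, hiding the cuts therefore moves the critical value of $\kappa$ by at most a factor $O(\log J)$. The proof is in Appendix A.8.

## 4 Related Work and Positioning

**TTA selection and its limits.** The action-level question, the language of worlds, and the emphasis on order come from Jhawar and Wang (2026). Their impossibility argument has precedents in Ben-David et al. (2010) and Garg et al. (2022). Recent approaches use sparse target labels (Zhang et al., 2026) or an assumed or audited bound on conditional shift (Ariq et al., 2026). Zhou et al. (2026) bound the recovery time of adaptation in terms of the alignment of a proxy loss. We determine the minimax regret against an arbitrary menu without target labels.

**Risk estimation from conditional independence.** Steinhardt and Liang (2016) estimate a fixed model's risk at rate $n^{-1/2}$ from three conditionally independent views. They also treat hidden Markov models and finitely many latent subclasses, under rank conditions. The use of dependence in place of labels is thus well established. Our scenes range over a continuum and need never recur, and our actions depend on the stream. Theorem 3 shows that the rate $n^{-1/2}$ can then fail even though the action is identifiable.

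**Mixtures of coins.** These are the closest statistical results. Lee and Valiant (2021) estimate the fraction of positively biased coins under a margin, with the number of flips chosen by the algorithm. We borrow their amplification by blocks in Theorem 4.

Lin et al. (2026), completing work of Zhang and Amini, find minimax rates for majority-vote accuracy and for deciding between two models. They assume a common number of graded answers per question and a soft margin. The moment obstruction behind Theorem 1(2) appears in that line of work and in Liu (2026). In our problem the stream sets the group sizes. To our knowledge, neither the threshold $I=\kappa$ nor the exponent $\omega$ was known, even for coins.

**Borrowed tools.** The weighted corrections in Theorem 2 are the debiasing method of McLeish (2011) and Rhee and Glynn (2015). Duality between estimators and two-point bounds is due to Donoho and Liu (1991) and Polyanskiy and Wu (2019). The latter work and Polyanskiy et al. (2017) use one complex variable to find rate transitions in other problems.

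Our approximation step follows the $\bar\partial$ approach to Bernstein–Walsh theorems; see Levenberg (2006). The signed sampling in Theorem 4 resembles probabilistic error cancellation (Temme et al., 2017). The new steps are the domain $\Omega$, the proof that it governs both bounds, and the shortening argument for stateful actions.

## 5 Discussion and Limitations

The results put channel quality and temporal persistence on one scale. Better evidence raises $I$, and longer runs lower $\kappa$. Once $I$ exceeds $\kappa$, further improvement does not change the rate in $n$.

The model has limits. Frames are independent within a scene, which is only an approximation for video. Run lengths have a known law and are independent of the scenes. The sets $E_y$ are prior knowledge, and the lower bounds use their nonempty interiors. Those bounds do not apply to pure label shift with exactly known class-conditionals.

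Our selectors simulate the candidate actions, which costs more than computing source-only summaries. The lower bounds hold for either budget. We have not determined the exact threshold with hidden cuts, or the subpolynomial factors when $I\le\kappa$.

## A Appendix

Constants $c,C>0$ may depend on the family and on the auxiliary parameters $\delta,\eta,\kappa'$. They never depend on $n$. Outside A.8, they do not depend on $m$ or $b$. We abbreviate plurisubharmonic to psh.

### A.1 From label scores to selection

**Idea.** Frames removed from a run cannot influence the action. They can therefore grade it, however complicated its state is.

A *score* is a family of functions $h_{y,l}:[d]^l\to\mathbb R$, for $y\in\mathcal Y$ and $0\le l\le L$. Fix $0<\delta<\kappa$. For scene $r$, with symbol law $p_r$, define

$$\beta_r=\max_y\Big|\sum_l\mathbb E_{p_r}h_{y,l}-\mathbf 1\{y=y_r\}\Big|,\qquad M_r=1+\sum_le^{(\kappa+\delta)l/2}\max_y\big(\mathbb E_{p_r}h_{y,l}^2\big)^{1/2}.$$

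**Lemma 1.** For any score and any $B\ge1$, there is a selector with

$$\mathrm{Reg}_\theta\le C\Big(B\varepsilon_n^2+\frac1n\sum_{r\le n}\mathbb E\big[\beta_r+M_r^2/B\big]\Big).$$

The scenes need not be admissible.

**Step 1: grade one run.** Condition on all scenes and fix an action. Generate run $r$ as the first $\ell_r$ terms of an infinite i.i.d. sequence, with symbols $V_{r,1},V_{r,2},\dots$.

Give run $r$ length $j$ and leave all other runs unchanged. Let $A_{r,j}(y)$ count the frames of this run on which the action then predicts $y$. We have $\sum_yA_{r,j}(y)=j$. These counts depend neither on $\ell_r$ nor on the terms of the sequence after $j$. The actual number of correct predictions in the run is $A_r=A_{r,\ell_r}(y_r)$. Put

$$U_r=\sum_{j\ge1}\sum_{l=0}^L\frac{w_j\mathbf 1\{\ell_r\ge j+l\}}{S_{j+l}}\sum_yA_{r,j}(y)\,h_{y,l}(V_{r,j+1},\dots,V_{r,j+l}).$$

Conditionally on all other runs, independence gives

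$$\mathbb EU_r=\sum_jw_j\sum_y\mathbb EA_{r,j}(y)\sum_l\mathbb E_{p_r}h_{y,l},\qquad \mathbb EA_r=\sum_jw_j\,\mathbb EA_{r,j}(y_r).$$

Hence $|\mathbb E(U_r-A_r)|\le\beta_r\mathbb E\ell$. Since $S_j^{-1}\le Ce^{(\kappa+\delta)j}$, Minkowski's inequality gives, under the same conditioning,

$$\|U_r\|_2\le CM_r\sum_jjw_je^{(\kappa+\delta)j/2}\le CM_r.$$

The series converges because $\delta<\kappa$. Also $\|A_r\|_2\le\|\ell\|_2\le C$.

**Step 2: define the selector.** Let $[x]_B$ denote $x$ clipped to $[-B,B]$, so that $|x-[x]_B|\le x^2/B$. Let $\hat\Sigma_a$ be the sum of $[U_r]_B$ over runs ending by time $n-b$. It is computable from the observations. The selector maximizes it.

Let $\Sigma_a=n(1-R_n(a))$, and put

$$\zeta_r=\mathbf 1\{\text{run }r\text{ starts by time }n\}\big([U_r]_B-[A_r]_B\big).$$

At most $b$ runs that start by time $n$ are omitted from $\hat\Sigma_a$. At most one of them extends beyond $n$, and its length is at most $B+\ell_r^2/B$. Therefore

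$$|\hat\Sigma_a-\Sigma_a|\le\Big|\sum_{r\le n}\zeta_r\Big|+(b+1)B+\sum_{r\le n}\ell_r^2/B.$$

**Step 3: control all actions together.** We have $|\zeta_r|\le2B$. Step 1, the clipping bound, and $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\mathbb E\big[e^{\pm\zeta_r/(2B)}\mid\text{runs before }r\big]\le\exp\big(C\beta_r/B+CM_r^2/B^2\big).$$

The variable $\zeta_r$ depends only on runs $1,\dots,r+b-1$. We can thus iterate this bound within each residue class of $r$ modulo $b$. Summing over the $2m$ choices of action and sign, and applying Jensen's inequality, yields

$$\mathbb E\max_a\Big|\sum_{r\in\text{class}}\zeta_r\Big|\le2B\log(2m)+C\sum_{r\in\text{class}}\big(\beta_r+M_r^2/B\big).$$

Now sum over the $b$ classes and average over the scenes. The lemma follows from $\mathrm{Reg}_\theta\le\frac2n\mathbb E\max_a|\hat\Sigma_a-\Sigma_a|$. $\square$

### A.2 Proof of Theorem 2

**Idea.** Decode the label with exponentially small error, and use successive differences of the decoders as the score.

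**Lemma 2.** There are maps $T_l:[d]^l\to\mathcal Y$ with $\mathbb P_p(T_l\ne y)\le Je^{-lI}$ for all $y$, all $p\in E_y$ and all $l\ge0$.

*Proof.* The case $l=0$ is trivial. For a body $K$, the set $\{s:\mathrm{KL}(s\|p)<I\text{ for some }p\in K\}$ is convex. For bodies with different labels, these sets are disjoint. Two disjoint convex sets extend to complementary convex sets (the Stone–Kakutani lemma). Compare the two bodies according to which of these sets contains the empirical law $\hat s$.

For convex $A$, we have $\mathbb P_p(\hat s\in A)\le\exp(-l\inf_{s\in A}\mathrm{KL}(s\|p))$ (Csiszár, 1984). A body containing $p$ thus loses each comparison with probability at most $e^{-lI}$. Output the label of a body that wins all its comparisons, or an arbitrary label if there is none. A union bound finishes the proof. $\square$

For the theorem, we may assume $\varepsilon_n\le1$. By decreasing $\kappa'$, we may also assume $\kappa'<2\kappa$ and $\kappa'\ne I$. Apply Lemma 1 with

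$$\delta=\kappa'-\kappa,\qquad B=1/\varepsilon_n,\qquad L=\lceil\log(1/\varepsilon_n)/\kappa'\rceil.$$

Use $h_{y,0}=\mathbf 1\{T_0=y\}$ and $h_{y,l}=\mathbf 1\{T_l=y\}-\mathbf 1\{T_{l-1}=y\}$, where $T_{l-1}$ reads the first $l-1$ symbols. The means telescope to $\mathbb P(T_L=y)$. For an admissible scene,

$$\beta_r\le J\varepsilon_n^{I/\kappa'},\qquad M_r\le C\sum_{l\le L}e^{(\kappa'-I)l/2},\qquad M_r^2/B\le C\varepsilon_n^{\min\{1,I/\kappa'\}}.$$

For any other scene, $\beta_r\le1$ and $M_r^2/B\le Ce^{\kappa'L}\varepsilon_n\le C$. $\square$

### A.3 Two worlds, and the proof of Theorem 1

**Idea.** Start from a world in which two actions tie, and perturb its scene distribution in opposite directions.

Fix two distinct labels and one symbol, which we renumber as symbol $1$. Choose inputs $x_i$ with $\phi(x_i)=i$, and use only scenes supported on these inputs. The admissible ones form the compact space $\mathcal S=\{(y,p):p\in E_y\}$.

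Name the two labels $y_1,y_2$ so that $y_1\ne f_0(x_1)$. Let action $a$ agree with $f_0$, except that it predicts $y_1$ at $x_1$. Put

$$c_y=\mathbf 1\{y=y_1\}-\mathbf 1\{y=f_0(x_1)\},\qquad \psi(y,p)=c_yp_1.$$

Then $c_{y_1}-c_{y_2}\ge1$. The risk gap is

$$\Gamma_n=R_n(\mathrm{KEEP})-R_n(a)=\frac1n\sum_{t\le n}\mathbf 1\{V_t=1\}c_{Y_t}.$$

For i.i.d. scenes with law $\pi$, conditioning on the run lengths shows that

$$\mathbb E\Gamma_n=\int\psi\,d\pi,\qquad \operatorname{Var}\Gamma_n\le\mathbb E\ell^2/n.\tag{2}$$

The function $\psi$ takes both signs. We can therefore fix a law $\pi_0$ on $\mathcal S$ with $\int\psi\,d\pi_0=0$ whose density is bounded below on each $E_y$. We also fix $c_0\in(0,1/8]$ such that $\psi$ takes a value at least $8c_0$ and a value at most $-8c_0$.

**Lemma 3.** Let $\mu$ be a signed measure on $\mathcal S$ with $\mu(\mathcal S)=0$ and $|\mu|(\mathcal S)\le2$. There are laws $\pi_\pm\ge\pi_0/2$ with

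$$\pi_+-\pi_-=2c_0\mu,\qquad \int\psi\,d\pi_\pm=\pm c_0\int\psi\,d\mu.$$

If the observations in these two worlds have total variation distance at most $1/4$, then

$$\mathfrak R_n\ge\tfrac38c_0\Big|\int\psi\,d\mu\Big|-Cn^{-1/2}.$$

*Proof.* The measure $\pi_0/2+c_0|\mu|$ has mass at most $3/4$, and its integral of $\psi$ lies in $[-2c_0,2c_0]$. Split the remaining mass between the two points used to define $c_0$, so as to obtain a law $\bar\pi$ with $\int\psi\,d\bar\pi=0$. Set $\pi_\pm=\bar\pi\pm c_0\mu$.

In one of the two worlds, any selector chooses the action with larger expected risk with probability at least $3/8$. Now use (2). $\square$

For part 1 of Theorem 1, choose $p\in E_{y_1}\cap E_{y_2}$ and a symbol with $p_1>0$. Let $\mu$ be the difference of the point masses at $(y_1,p)$ and $(y_2,p)$. Then $\int\psi\,d\mu>0$. The laws $\pi_\pm$ have the same marginal on $p$, so the observations have the same law.

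For part 2, note that $\psi$ is not the restriction to $\mathcal S$ of a polynomial in $p$. A polynomial equal to $c_{y_1}p_1$ on a body equals it throughout $\Delta$, and so differs from $\psi$ on $E_{y_2}$. By Hahn–Banach, some $\mu$ of total variation $1$ annihilates all polynomials of degree at most $W$ and has $\int\psi\,d\mu>0$.

Given the cuts, the probability of a block of $W$ symbols is a product of moments of $p$ of order at most $W$. It is therefore the same under $\pi_+$ and $\pi_-$. $\square$

### A.4 Properties of the complex domain

For a count vector $\alpha\in\mathbb N^d$ with $|\alpha|=l$, put $\sigma_\alpha=e^{-lF(\alpha/l)}$, with $\sigma_0=1$. Strictly positive vectors are dense in $E$, so $P_\alpha:=\max_{p\in E}p^\alpha=e^{-l\Lambda(\alpha/l)}$. The standard bounds $(l+1)^{-d}e^{lH(\alpha/l)}\le\binom l\alpha\le e^{lH(\alpha/l)}$ give

$$\sigma_\alpha^2\ \le\ P_\alpha\Big/\binom l\alpha\ \le\ (l+1)^d\sigma_\alpha^2.\tag{3}$$

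The left inequality will give the lower bound on regret. The right one will give the upper bound.

**Lemma 4.** Let $K$ be $E$ or one of the sets $E_y$.

1. $N$ is continuous, psh, absolutely homogeneous, and nondecreasing in each $|z_i|$. It satisfies $N(z)\ge\sum_i|z_i|$ and $N\le1$ on $E$. Also $\sup_{z\ne0}|z^\alpha|/N(z)^{|\alpha|}=\sigma_\alpha$.
2. $u_K$ is continuous and psh, and vanishes on $K$. For $t<1$, the set $\{u_K\le t\}$ is compact.
3. Let $0<t,\eta<1$ and let $f$ be holomorphic on $\Omega$. Suppose $|f|\le A$ on $K$ and $|f|\le A/t$ on $\{u_K\le1-\eta\}$. Then $|f|\le At^{-u_K/(1-\eta)}$ on the latter set.
4. If $I<\kappa$, some path in $\Omega$ joins two classes, and $\omega<1$.

*Proof of 1.* The function $F$ is bounded, concave and upper semicontinuous. The expression maximized in $N$ is jointly upper semicontinuous, and is continuous and psh in $z$ for each $s$. Hence $N$ is continuous and psh. Homogeneity and monotonicity are immediate.

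Taking $s_i\propto|z_i|$ and using $\Lambda\ge H$ gives $N(z)\ge\sum_i|z_i|$. For $p\in E$ we have $\prod_ip_i^{s_i}\le e^{-\Lambda(s)}$, which gives $N(p)\le1$. Finally, $x\mapsto\log N(e^{x_1},\dots,e^{x_d})$ is the convex conjugate of $-F$. The last identity follows from the Fenchel–Moreau theorem.

*Proof of 2.* Each component of $\Omega$ is bounded and hyperconvex, since $N-e^{\kappa/2}$ is a negative continuous psh exhaustion. In such a domain, the relative extremal function of a compact set is continuous and psh whenever its upper regularization vanishes on that set (Klimek, 1991, §4.5). On components that miss $K$, we have $u_K=1$.

To check the condition, take $p\in K$. There are independent real vectors $e_1,\dots,e_{d-1}$ such that $p+\sum_j\zeta_je_j$ lies in $K$ when all $\zeta_j\in[0,1]$, and in $\Omega$ when all $|\zeta_j|<2$. Let $\varpi$ be the harmonic measure of $|\zeta|=2$ in the disc slit along $[0,1]$. The one-variable two-constants theorem, applied to each coordinate in turn, gives

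$$u_K\Big(p+\sum_j\zeta_je_j\Big)\le\sum_j\varpi(\zeta_j).$$

The right side tends to $0$ as $\zeta\to0$, as required. Compactness of the sublevel sets follows from $u_K\ge(N-1)/(e^{\kappa/2}-1)$.

*Proof of 3.* Put $v=(1-\eta)\log(|f|/A)/\log(1/t)$. Take $\max\{v,u_K\}$ on $\{u_K<1-\eta\}$ and $u_K$ elsewhere. This function is psh, because $v\le u_K$ on the interface. It is at most $1$ and vanishes on $K$, so it is at most $u_K$.

*Proof of 4.* Choose $s^*$, $p\in E_y$ and $p'\in E_{y'}$, with $y\ne y'$, so that both divergences in Definition 1 are below $\kappa$. Mixing in a little of an interior point of each body makes $p$ and $p'$ strictly positive and preserves these inequalities.

For $t\in[0,1]$, let $z_i(t)=p_i^{1-t}(p_i')^t/Z_t$, normalized to sum to $1$. Then

$$-\log Z_t\le(1-t)\mathrm{KL}(s^*\|p)+t\,\mathrm{KL}(s^*\|p')<\kappa.$$

For every $s\in\Delta$,

$$H(s)\le-\sum_is_i\log z_i(t),\qquad \Lambda(s)\le-\sum_is_i\log z_i(t)-\log Z_t.$$

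Thus $N(z(t))^2\le1/Z_t<e^\kappa$, and the path lies in $\Omega$. Its component meets $E$, so $u<1$ there by the maximum principle. By continuity, the maximum of $u$ on the path is below $1$. $\square$

### A.5 Proof of Theorem 3: lower bounds

**Idea.** A holomorphic function cannot follow two different linear formulas closely unless it is large somewhere. Duality turns this fact into two worlds that are hard to distinguish.

In Steps 1–3, assume $I<\kappa$. Use the construction of A.3 with a pair of labels that attains the minimum defining $\omega$.

**Step 1: means of statistics are holomorphic.** Consider count vectors $\alpha$ with $w_l>0$, where $l=|\alpha|$. Put

$$k_z(\alpha)=w_l\binom l\alpha z^\alpha,\qquad Q(\alpha)=\int k_p(\alpha)\,d\pi_0.$$

For $p\in\Delta$, $k_p$ is the law of the counts in one run.

Let $p^*$ attain $P_\alpha$. Shrink a body containing $p^*$ towards $p^*$ by the factor $1/(l+1)$. On the image, $p\ge\frac l{l+1}p^*$ coordinatewise, so $p^\alpha\ge P_\alpha/e$. Hence

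$$Q(\alpha)\ge c(l+1)^{-d}w_l\binom l\alpha P_\alpha.$$

By (3) and Lemma 4(1),

$$\sum_\alpha\frac{|k_z(\alpha)|^2}{Q(\alpha)}\le C\sum_l(l+1)^{2d}w_lN(z)^{2l}.$$

This series converges locally uniformly on $\Omega$. Take any real $h$ with $\|h\|^2:=\sum_\alpha h(\alpha)^2Q(\alpha)<\infty$. By Cauchy–Schwarz, $g_h(z)=\sum_\alpha h(\alpha)k_z(\alpha)$ is holomorphic on $\Omega$ and is $O(\|h\|)$ on each compact subset.

**Step 2: use duality.** Set $t=n^{-1/2}$. On the continuous real functions on $\mathcal S$, define the seminorm

$$\|f\|_t=\inf_h\Big\{\sup_{(y,p)\in\mathcal S}|f(y,p)-g_h(p)|+t\|h\|\Big\}.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ with $\int\psi\,d\mu=\|\psi\|_t$ and $|\int f\,d\mu|\le\|f\|_t$ for all $f$. In particular, $|\mu|(\mathcal S)\le1$. Put $\mu_\alpha=\int k_p(\alpha)\,d\mu$. Testing with $f=g_h$ for finitely supported $h$ gives

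$$\sum_\alpha\mu_\alpha^2/Q(\alpha)\le t^2.$$

Replace $\mu$ by $\mu-\mu(\mathcal S)\pi_0$. This preserves $\int\psi\,d\mu$ and reduces the last sum by $\mu(\mathcal S)^2$. Lemma 3 now supplies laws $\pi_\pm$.

In both worlds, the order of a run given its counts is uniform. The $\chi^2$ divergence between the laws of one run is therefore at most

$$\sum_\alpha\frac{(2c_0\mu_\alpha)^2}{Q(\alpha)/2}\le\frac1{8n}.$$

The observations are a function of the first $n$ runs. Their KL divergence is thus at most $1/8$, and their total variation distance is at most $1/4$. Lemma 3 gives

$$\mathfrak R_n\ge c\|\psi\|_t-Ct.\tag{4}$$

**Step 3: bound the seminorm.** Fix $\eta>0$ so small that $\omega'=\eta+(\omega+\eta)/(1-\eta)<1$. Put $\epsilon=2\max\{\|\psi\|_t,t\}$. Choose $h$ with $\|h\|\le\epsilon/t$ such that $g=g_h$ satisfies $|g-c_yz_1|\le\epsilon$ on every $E_y$. On fixed compact subsets of $\Omega$, the functions $g-c_yz_1$ and their first two derivatives are $O(\epsilon/t)$.

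Lemma 4(3) with $K=E_y$ gives $|g-c_yz_1|\le C\epsilon t^{-\eta}$ on the neighborhood $\{u_{E_y}<\eta(1-\eta)\}$ of $E_y$. Let $g_1$ be the derivative of $g$ in direction $(1,-1,0,\dots,0)$. Cauchy's estimates give

$$|g_1-c_y|+|\nabla g_1|\le C\epsilon t^{-\eta}\quad\text{on each }E_y.$$

Fix a polygonal path from $E_{y_1}$ to $E_{y_2}$ on which $u\le\omega+\eta$. Apply Lemma 4(3) with $K=E$ to each component of $\nabla g_1$. This gives $|\nabla g_1|\le C\epsilon t^{-\omega'}$ on the path. Integrating along it,

$$1\le c_{y_1}-c_{y_2}\le C\epsilon t^{-\omega'}.$$

Since $\omega'<1$, it follows that $\|\psi\|_t\ge ct^{\omega'}$ for small $t$. By (4), $\mathfrak R_n\ge cn^{-\omega'/2}$ for large $n$. Letting $\eta\downarrow0$ gives $\mathfrak R_n\ge n^{-\omega/2-o(1)}$. Comparison with Theorem 2 shows that $\omega\ge I/\kappa$.

**Step 4: the bound $cn^{-1/2}$ holds in every family.** Work in the world $\pi_0$. Condition on the unlabeled contents of the first $n$ runs, which determine the observations. Then $n\Gamma_n$ is a sum of independent terms, the $r$-th bounded by $\ell_r$ in absolute value.

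Choose $j$ with $w_j>0$. A run consisting of exactly $j$ copies of symbol $1$ has a fixed posterior that charges every label. If it ends by time $n$, it contributes a fixed positive conditional variance. With probability tending to $1$, there are at least $cn$ such runs and $\sum_{r\le n}\ell_r^3\le Cn$. By (2), the conditional mean of $n\Gamma_n$ is at most $C\sqrt n$ in absolute value with probability at least $3/4$.

On these events, the conditional variance lies between $cn$ and $Cn$. The Berry–Esseen theorem then shows that, for large $n$, both $\{\Gamma_n>n^{-1/2}\}$ and $\{\Gamma_n<-n^{-1/2}\}$ have conditional probability at least $c$. Either choice of action has conditional regret at least $cn^{-1/2}$. $\square$

### A.6 Proof of Theorem 3: upper bounds

Theorem 2 covers $I\ge\kappa$, so assume $0<I<\kappa$.

**Idea.** Approximate each class indicator by a holomorphic function on $\Omega$. Extend it off the hyperplane, and read a score from its Taylor coefficients.

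We use two published results. In both, $D$ is a bounded pseudoconvex open set and $C$ depends only on $D$.

- **Hörmander (1965).** If $\varphi$ is psh on $D$ and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\varphi}\le C\int|f|^2e^{-\varphi}$.
- **Ohsawa and Takegoshi (1987).** A square-integrable holomorphic function on a complex hyperplane section of $D$ extends holomorphically to $D$, with its $L^2$ norm multiplied by at most $C$.

By Lemma 4(1), both $\Omega$ and $\mathcal D=\{z\in\mathbb C^d:N(z)<e^{\kappa/2}\}$ are bounded and pseudoconvex.

**Step 1: approximate the indicator.** Fix $y$ and $0<\eta<\omega/2$. We may assume $\varepsilon_n<1$. Put $\lambda=\log(1/\varepsilon_n)$.

By the definition of $\omega$, no component of $\{u<\omega\}$ meets two classes. Take a smooth cutoff that is compactly supported in $\{u<\omega\}$ and equals $1$ near $\{u\le\omega-\eta\}$. Multiply it by the indicator of the components that meet $E_y$, and call the result $\chi$. Then $\chi$ is smooth, $\chi=\mathbf 1_{E_y}$ on $E$, and $\bar\partial\chi=0$ on $\{u\le\omega-\eta\}$.

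Hörmander's theorem with weight $2\lambda u$ gives $v$ such that

$$\bar\partial v=\bar\partial\chi,\qquad \int_\Omega|v|^2e^{-2\lambda u}\le Ce^{-2\lambda(\omega-\eta)}.$$

The function $G=\chi-v$ is holomorphic. Since $u\le1$,

$$\|G\|_{L^2(\Omega)}\le M_0:=Ce^{\lambda(1-\omega+\eta)}.$$

On the neighborhood $\{u<\eta\}$ of $E$, the function $v$ is holomorphic and has $L^2$ norm at most $Ce^{-\lambda(\omega-2\eta)}$. The mean value inequality gives

$$|G-\mathbf 1_{E_y}|\le Ce^{-\lambda(\omega-2\eta)}\quad\text{on }E.\tag{5}$$

**Step 2: extend and expand.** Extend $G$ to $\mathcal D$ by the Ohsawa–Takegoshi theorem. Since $\mathcal D$ is a complete Reinhardt domain, the extension has a Taylor series $\sum_\alpha G_\alpha z^\alpha$ that converges throughout $\mathcal D$.

Put $\delta=\eta\kappa/8$. The extension is bounded by $CM_0$ on the compact set $\{N\le e^{\kappa/2-\delta}\}$. Cauchy's inequality on the polydiscs in this set, together with Lemma 4(1), gives

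$$|G_\alpha|\le CM_0\,e^{(\delta-\kappa/2)l}/\sigma_\alpha,\qquad l=|\alpha|.\tag{6}$$

**Step 3: build the score.** Let $L=\lceil4\lambda/\kappa\rceil$. On a word of length $l\le L$ with counts $\alpha$, set

$$h_{y,l}=\operatorname{Re}G_\alpha\Big/\binom l\alpha.$$

Then $\sum_l\mathbb E_ph_{y,l}=\operatorname{Re}\sum_{|\alpha|\le L}G_\alpha p^\alpha$. For $p\in E$ we have $p^\alpha\le\sigma_\alpha$. By (6), the omitted terms total at most $CM_0e^{-\kappa L/4}\le CM_0e^{-\lambda}$. Carrying out the construction for every $y$ and using (5), we obtain

$$\beta_r\le C\varepsilon_n^{\omega-2\eta}.$$

By (3) and (6), for $p\in E$,

$$\mathbb E_ph_{y,l}^2\le\sum_{|\alpha|=l}|G_\alpha|^2P_\alpha\Big/\binom l\alpha\le CM_0^2(l+1)^{2d}e^{(2\delta-\kappa)l}.$$

Hence $M_r\le CM_0e^{2\delta L}\le\bar M:=C\varepsilon_n^{\omega-2\eta-1}$. Lemma 1 with $B=\bar M/\varepsilon_n$ gives $\mathrm{Reg}_\theta\le C\varepsilon_n^{\omega-2\eta}$. Since $\eta$ is arbitrary, Theorem 3 follows. $\square$

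### A.7 Proof of Corollary 1

**Step 1: compute the separation.** If $p\in E_y$ and $p'\in E_{y'}$ with $y\ne y'$, their total variation distance is at least $\gamma$. Hence $\sum_i\sqrt{p_ip_i'}\le\sqrt{1-\gamma^2}$. For every $s$,

$$\tfrac12\mathrm{KL}(s\|p)+\tfrac12\mathrm{KL}(s\|p')\ge-\log\sum_i\sqrt{p_ip_i'}\ge-\tfrac12\log(1-\gamma^2).$$

Both divergences equal this value when $p,p'$ put masses $(1\pm\gamma)/2$ on the two classes and $s$ is uniform on them. So $I=-\frac12\log(1-\gamma^2)$, and $I-\kappa$ has the sign of $\rho^2+\gamma^2-1$. Theorem 3 gives the rates.

**Step 2: locate the pass.** Take two classes and $I<\kappa$. The path in Lemma 4(4), applied to the extremal pair above, shows that $0\in\Omega$. In one variable, $u$ is harmonic off $E$, vanishes on $E$, and tends to $1$ at $\partial\Omega$. It is therefore the Brownian exit probability. It is also even. We show that $\omega=u(0)$.

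For $u(0)<t<1$, the component of $\{u<t\}$ containing $0$ meets $E$, by the minimum principle. By symmetry it meets both intervals. Thus $\omega\le u(0)$.

Conversely, extend any path between the intervals along $E$ so that it joins $\gamma$ to $-\gamma$. If it avoids $0$, then the path and its negative form a loop with odd winding number about $0$. So $0$ lies in a bounded component of the loop's complement. That component lies in $\Omega$, by the maximum principle for $N$. The maximum principle for $u$ now bounds $u(0)$ by the maximum on the path. Thus $\omega\ge u(0)$.

**Step 3: prove (1).** Taking $s=(1/2,1/2)$ in the definition of $N$ shows that $|1-x^2|<\sqrt{1-\gamma^2}/\rho$ on $\Omega$. Put $\xi=1-2(1-x^2)/(1-\gamma^2)$ and

$$v(x)=\operatorname{arcosh}\frac{|\xi-1|+|\xi+1|}2.$$

This is the Green function of $\mathbb C\setminus[-1,1]$ evaluated at $\xi$. It is subharmonic and vanishes on $E$, and $v(0)=2\operatorname{artanh}\gamma$. On $\Omega$ we have $v\le\operatorname{arcosh}(1+|\xi-1|)$, which is at most the denominator in (1). Dividing $v$ by that denominator gives a competitor in the definition of $u$. $\square$

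### A.8 Proof of Theorem 4

**Idea.** A signed mixture of a short step and a long step cancels the effect of a hidden cut exactly.

**Step 1: simulate a scene that never ends.** The scene at frame $t$ is a Markov chain with kernel $\mathsf P=\rho\,\mathrm{Id}+(1-\rho)\Pi$, where $\Pi$ draws a fresh scene. Choose $k$ with $\rho^{k-1}\le1/2$, and put $\tau=(1-\rho)/(\rho-\rho^k)$. Then

$$(1+\tau)\mathsf P-\tau\mathsf P^k=\mathrm{Id},\qquad \tau\le2(e^\kappa-1),\qquad 1+2\tau\le e^{4\kappa}.$$

From each time $t$, read future symbols using independent random steps. With probability $(1+\tau)/(1+2\tau)$, a step has length $1$ and weight $1+2\tau$. Otherwise it has length $k$ and weight $-(1+2\tau)$. Let $V'_1,V'_2,\dots$ be the symbols read, and let $\Xi_l$ be the product of the first $l$ weights.

Let $\mathcal F_t$ contain the scenes and frames up to time $t$, and let $p$ be the symbol law at time $t$. The kernel identity gives, for every function $f$,

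$$\mathbb E\big[\Xi_lf(V'_1,\dots,V'_l)\mid\mathcal F_t\big]=\mathbb E_{p^{\otimes l}}f.\tag{7}$$

Suppose a statistic $D_t$ uses only the steps drawn for time $t$ and the frames up to time $t+R$. The variables $D_t-\mathbb E[D_t\mid\mathcal F_t]$ are then uncorrelated at lags of at least $R$. Therefore

$$\Big\|\sum_{t\le n-R}\big(D_t-\mathbb E[D_t\mid\mathcal F_t]\big)\Big\|_2\le\sqrt{2Rn}\,\max_t\|D_t\|_2.\tag{8}$$

**Step 2: a polynomial rate.** Take $D_t=\Xi_L\mathbf 1\{T_L(V'_1,\dots,V'_L)=\hat Y^a_t\}$, so that $R=kL$. By (7) and Lemma 2, its conditional mean is within $Je^{-LI}$ of $\mathbf 1\{\hat Y^a_t=Y_t\}$. By (8), the average $\frac1n\sum_{t\le n-R}D_t$ estimates $1-R_n(a)$ with expected error at most

$$Je^{-LI}+e^{4\kappa L}\sqrt{2kL/n}+kL/n.$$

Take $L=\lceil\log n/(2I+8\kappa)\rceil$ and select the action with the largest estimate. Since $m$ is fixed, this proves the first claim.

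**Step 3: the rate $n^{-1/2}$.** Split the symbols read into blocks of length $q$. Let $Z_i=1$ if $T_q$ returns $\hat Y^a_t$ on block $i$, and $Z_i=-1$ otherwise.

Under sampling from a single scene, the $Z_i$ are i.i.d. Their mean $x$ satisfies $|x|\ge0.99$, and $x>0$ exactly when the prediction is correct. For $j\ge0$, define

$$D_{t,j}=\binom{2j}j2^{-j}\,\Xi_{(2j+1)q}\,Z_{2j+1}\prod_{i=1}^j\mathbf 1\{Z_{2i-1}\ne Z_{2i}\}.$$

By (7) and the binomial series,

$$\sum_{j\ge0}\mathbb E[D_{t,j}\mid\mathcal F_t]=x\sum_{j\ge0}\binom{2j}j4^{-j}(1-x^2)^j=\frac x{|x|}=2\cdot\mathbf 1\{\hat Y^a_t=Y_t\}-1.$$

Now assume $\kappa q\le1/100$. In the actual stream, each step crosses a cut with probability at most $1-\rho+\tau\le4\kappa$. Given the past, a pair of blocks therefore disagrees with probability at most $8\kappa q+2/200\le0.09$. It follows that

$$\|D_{t,j}\|_2\le2^je^{0.04(2j+1)}(0.3)^j\le2(0.7)^j.$$

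Sum $D_{t,j}$ over all pairs with $t+kq(2j+1)\le n$. The omitted conditional means have total $L^2$ norm at most $\sum_j2kq(2j+1)(0.7)^j=O(1)$. Applying (8) for each $j$ shows that the sum estimates $n(1-2R_n(a))$ with $L^2$ error $O(\sqrt n)$. Selecting the action with the largest sum gives regret $O(n^{-1/2})$. $\square$
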